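\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{When Can the Kaplan--Meier Mean Be\\ Studentized or Bootstrapped?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the area under the whole Kaplan--Meier curve for i.i.d.\
right-censored data. We assume only that the mean lifetime, restricted to the
support of the observations, is finite, and that deaths can occur before the end
of this support. One explicit tail condition is shown to be necessary and
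sufficient for each of three properties: asymptotic standard normality under
Greenwood's studentization, consistency of Efron's bootstrap, and asymptotic
validity, at all levels, of the Hall--Wellner band for the mean residual
lifetime on the entire observed range. This extends the theorem of Gin\'e,
G\"otze and Mason on Student's statistic to censored lifetimes. Atoms and
infinite variance are allowed, and no regular variation is assumed. If the
survival function tends to zero at the end of the support, the same condition
characterizes studentized normality and bootstrap consistency for the Gini index
and for Lorenz ordinates at unique quantiles.
\end{abstract}

\section{Introduction}

A mean survival time is commonly estimated by the area under the Kaplan--Meier
curve. Its accuracy is then assessed by Greenwood's formula or by the bootstrap
of \citet{efron81}. We determine exactly when these two methods are
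asymptotically correct.

Let $T$ and $C$ be independent positive survival and censoring times with
survival functions $S$ and $G$. One observes $X=T\wedge C<\infty$ and
$\delta=\ind\{T\le C\}$. Put $H=SG$ and $\tau=\sup\{t:H(t)>0\}\le\infty$, and let
\begin{equation}\label{eq:R}
 R(t)=\int_t^\tau S(u)\dd u,\qquad \mu=R(0),\qquad g(t)=\frac{R(t)}{S(t)} .
\end{equation}
Then $\mu$ and $g$ are the mean and the \emph{mean residual lifetime} of
$T\wedge\tau$. They are those of $T$ whenever follow-up covers its support. The
\emph{Gini index} and the \emph{Lorenz curve} of $T\wedge\tau$ are
\begin{equation}\label{eq:GL}
 \frac1\mu\int_0^\tau S(1-S)\dd t
 \qquad\text{and}\qquad
 L(p)=1-\frac1\mu\int_0^\tau \min(S,1-p)\dd t .
\end{equation}

Sufficient conditions for a normal limit of the Kaplan--Meier mean, or of
Kaplan--Meier integrals, are given by \citet{susarla80}, \citet{gill83},
\citet{stute95} and \citet{akritas00}. \citet{tian20} study the mean restricted
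to the last follow-up time, and \citet{tse06} treats \eqref{eq:GL}. For heavy
tails, \citet{soltane15} propose a different estimator. \citet{dobler16} proves
that the Kaplan--Meier process can be bootstrapped on the whole line if $S$ is
continuous and
\begin{equation}\label{eq:gill}
 -\int \frac{\mathrm dS}{G_-}<\infty ,
\end{equation}
which is the condition of \citet{gill83} and \citet{ying89}. For bounded
lifetimes he deduces bands for $g$ on compact subintervals of $[0,\tau)$ and,
if the density is continuous and bounded away from zero, inference for
\eqref{eq:GL}.

For complete data the converses are known too. Student's statistic is
asymptotically standard normal if and only if the observations are in the domain
of attraction of the normal law \citep{gine97}. The corresponding results for the
bootstrap are due to \citet{gine89}, \citet{csorgo89} and \citet{hall90}. Their
proofs rest on sums of independent variables. Under censoring this structure is
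lost in the very cases that a converse has to treat. The estimator is biased,
it need not be asymptotically linear, and both numerator and denominator of the
studentized statistic may depend on the last few risk sets. We know of no such
converse in the literature on censored data.

We show that the exact condition is
\begin{equation}\label{C}\tag{C}
 \frac{R(t)^2}{H(t)}=o\big(V(t)\big)\qquad\text{as }t\uparrow\tau .
\end{equation}
For continuous $S$, the function $V$ is the familiar variance integral
$V(t)=-\int_0^t g^2\dd S/G_-$, and it may diverge. Condition \eqref{eq:gill}
turns out to be neither necessary nor sufficient for inference on $\mu$.

The main work lies in the necessity of \eqref{C}. If it fails, we change the law
of the data by removing a tail and raising the hazard before it. We show that
the relative entropy of this change is too small to be compatible with a
Gaussian lower tail of the studentized mean.

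Section~\ref{sec:pre} introduces the estimators and a limit theorem for
triangular arrays. Section~\ref{sec:main} contains the characterization.
Section~\ref{sec:app} carries it over to $g$ and to \eqref{eq:GL}, and
Section~\ref{sec:disc} discusses its scope. The proofs are in the Appendix.

\section{Preliminary Results}\label{sec:pre}

We shall vary the law of the data, so we define everything for an arbitrary law
$P$ of $(X,\delta)$ on $(0,\infty)\times\{0,1\}$. Write $f_-$ for left limits and
$\Delta f=f-f_-$. Let
\[
 H(t)=P(X>t),\qquad N(t)=P(X\le t,\delta=1),\qquad H^\circ=H_--\Delta N,
\]
so that $H\le H^\circ\le H_-$. On $[0,\tau)$ put
\[
 \mathrm d\Lambda=\frac{\mathrm dN}{H_-},\quad
 S(t)=\prod_{(0,t]}(1-\mathrm d\Lambda),\quad G=\frac HS,\quad
 \mathrm dU=\frac{\mathrm d\Lambda}{H^\circ},\quad \mathrm dV=R^2\dd U,
\]
with $R,\mu,g$ as in \eqref{eq:R}. From now on $S=0$ on $[\tau,\infty)$. Under
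independent censoring these definitions agree on $[0,\tau)$ with the earlier
ones. We have $H^\circ=SG_-$, and $\mathrm dU\le \mathrm d(1/H)$ gives
\begin{equation}\label{eq:U}
 U\le 1/H .
\end{equation}
We write $\mu(P)$ and $V(P)=V(\tau-)$ when the law matters.

Let $\Pn$ be the empirical law of $n$ independent observations. Hats denote the
above quantities for $\Pn$. Stars denote them for the empirical law of $n$ draws
from $\Pn$, which is Efron's bootstrap. Thus $\wh\tau=\max_iX_i$, and $\wh\mu$ is
the area under the Kaplan--Meier curve up to $\wh\tau$. With $Y=n\wh H_-$ and
$D=n\wh N$, Greenwood's variance estimator is
\[
 \wh\sigma^2=\frac{V(\Pn)}n=\sum_{t<\wh\tau}\wh R(t)^2\,
 \frac{\Delta D(t)}{Y(t)\{Y(t)-\Delta D(t)\}} .
\]
Two scales govern the problem. They are
\[
 s_n(P)=v_n(0;P)^{1/2}\qquad\text{and}\qquad
 b_n(P)=\sup_{t<\tau}\frac{R(t)}{1+nH(t)},
\]
where $v_n(t;P)=n^{-1}\int_{(t,\tau)}\ind\{nH\ge1\}\dd V$. The first is a
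standard deviation. The second bounds the order of both the effect of a single
death and the area beyond the last observation. Note that
$s_n(\Pn)=\wh\sigma$, and put $\wh b=b_n(\Pn)$.

Let $E_n=\wh S\,(\wh g-g)$ on $[0,\wh\tau)$ and $E_n=0$ afterwards, so that
$E_n(0)=\wh\mu-\mu$. Define $E_n^*=S^*(g^*-\wh g)$ in the same way.

\begin{lemma}\label{lem:array}
Let the $n$th sample be drawn from a law $P_n$ with $\mu(P_n)<\infty$, and
center $E_n$ at $P_n$. Suppose that $s_n(P_n)=O(a_n)$ and $b_n(P_n)=o(a_n)$ for
some $a_n>0$.

\textup{(a)} On an extended probability space there are Brownian motions $B_n$
such that
\[
 \sup_t|E_n(t)-B_n(v_n(t;P_n))|=o_p(a_n).
\]

\textup{(b)} $\sup_t|v_n(t;\Pn)-v_n(t;P_n)|=o_p(a_n^2)$ and $\wh b=o_p(a_n)$.

\textup{(c)} Conditionally on the data, in probability, \textup{(a)} also holds
for $E_n^*$.
\end{lemma}

\begin{lemma}\label{lem:scales}
If $\mu<\infty$, $V(P)>0$ and \eqref{C} holds, then $b_n(P)=o(s_n(P))$.
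\end{lemma}

\section{Main Results}\label{sec:main}

From here on, $P$ is a fixed law with
\begin{equation}\label{eq:standing}
 \mu<\infty\qquad\text{and}\qquad P(X<\tau,\ \delta=1)>0 .
\end{equation}
The second assumption says that $V(P)>0$. We abbreviate $s_n=s_n(P)$. A
studentized statistic is set to zero if its denominator vanishes.

\begin{thm}\label{thm:main}
Under \eqref{eq:standing} the following statements are equivalent.
\begin{itemize}
\item[\textup{(a)}] Condition \eqref{C} holds.
\item[\textup{(b)}] $(\wh\mu-\mu)/\wh\sigma\tod \mathcal N(0,1)$.
\item[\textup{(c)}] There is an $A<\infty$ such that, for every $z\ge0$,
\[
 \limsup_{n\to\infty}P^n(\mu>\wh\mu+z\wh\sigma)\le Ae^{-z^2/2}.
\]
\item[\textup{(d)}] Efron's bootstrap is consistent: in probability,
\[
 \sup_{u\in\mathbb R}\big|P^*(\mu^*-\wh\mu\le u)-P^n(\wh\mu-\mu\le u)\big|\to0 .
\]
\item[\textup{(e)}] $P^n(\wh b>\varepsilon\wh\sigma)\to0$ for every
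$\varepsilon>0$.
\item[\textup{(f)}] There are estimators $\widetilde\mu_n$ and constants
$0<a_n=O(s_n)$ such that
$(\widetilde\mu_n-\mu(P_n))/a_n\tod\mathcal N(0,1)$ under $P_n^n$, whenever
$P_n=P(\,\cdot\mid X\le t_n)$ with $t_n\in(0,\infty]$ and $nH(t_n)\le1$.
\end{itemize}
If they hold, then $\wh\sigma/s_n\to1$ in probability, and \textup{(f)} holds
with $\widetilde\mu_n=\wh\mu$ and $a_n=s_n$.
\end{thm}

Statement (c) asks for much less than (b), since it is only a one-sided bound
with an arbitrary constant. So if \eqref{C} fails, the limit superior of the
error probability of Greenwood's upper confidence limit exceeds any given
multiple of the nominal value at some level. Statement (e) is a criterion in
terms of the data, in the spirit of \citet{obrien80}. By (f), no other estimator
restores normality at the rate $s_n$ if this is to survive the removal of a tail
of mass at most $1/n$.

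The next lemma is the core of the proof. We write $\KL(Q|P)$ for the
Kullback--Leibler divergence.

\begin{lemma}\label{lem:tilt}
Suppose that \eqref{eq:standing} holds and \eqref{C} fails. Then there are laws
$Q_j\ll P$, positive numbers $y_j\to0$ and $\lambda_j\to0$, and a constant $K$
such that
\begin{gather}
 \lambda_j\{\mu-\mu(Q_j)\}-\tfrac12\lambda_j^2V(Q_j)\ \ge\ \KL(Q_j|P)+y_j/6,
 \label{eq:gain}\\
 \KL(Q_j|P)\le Ky_j,\qquad \lambda_j^2V(Q_j)\le Ky_j,\qquad
 \lambda_jR_{Q_j}\le KH_{Q_j}. \label{eq:size}
\end{gather}
\end{lemma}

In a Gaussian shift model, a mean shift $d$ costs the entropy $d^2/(2V)$, which
is at least $\lambda d-\lambda^2V/2$ for every $\lambda$. Inequality
\eqref{eq:gain} violates this bound by a fixed proportion. The violation can be
turned into a lower bound for tail probabilities.

\begin{lemma}\label{lem:tail}
In the setting of Lemma~\ref{lem:tilt}, let $x_j\to\infty$,
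$n_j=\lceil x_j/y_j\rceil$ and $a_j=\sqrt{x_j}/(n_j\lambda_j)$. Then
Lemma~\ref{lem:array} applies to samples of size $n_j$ from $Q_j$, with scale
$a_j$. Let $\widetilde\sigma_j\ge0$ be statistics of these samples with
$\widetilde\sigma_j^2\le V(Q_j)/n_j+o_p(a_j^2)$ under $Q_j^{n_j}$. Then, for
every $A<\infty$ and all large $j$,
\begin{equation}\label{eq:tail}
 \sup_{z\ge0}\Big\{P^{n_j}(\mu>\wh\mu+z\widetilde\sigma_j)-Ae^{-z^2/2}\Big\}
 \ \ge\ e^{-(K+1)x_j}.
\end{equation}
\end{lemma}

The sequence $x_j$ may grow arbitrarily slowly. This is why a large deviation
bound can contradict a weak limit for which no rate is assumed.

\begin{rem}
(a) Without censoring, $\wh\sigma^2=n^{-2}\sum_i(X_i-\wh\mu)^2$. By
\citet{gine97}, \eqref{C} is then equivalent to attraction to the normal law.

(b) In the following three families, \eqref{eq:gill} holds if and only if $c<a$.
Direct integration gives the exact range.
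\begin{center}
\begin{tabular}{lll}
$S(t)$ & $G(t)$ & \eqref{C} holds if and only if\\ \hline
$e^{-at}$ & $e^{-ct}$ & $c\le a$\\
$(1+t)^{-a}$, $a>1$ & $(1+t)^{-c}$ & $c\le a-2$\\
$(1-t)_+^{a}$ & $(1-t)_+^{c}$ & $c\le a+2$
\end{tabular}
\end{center}
On each boundary $V(P)=\infty$, and $s_n^2$ has the order $(\log n)/n$.

(c) Suppose that follow-up ends early, so that $\tau<\infty$ and $S(\tau-)>0$.
Then \eqref{C} is equivalent to $(\tau-t)^2/G(t)\to0$. Indeed,
$\mathrm dV\le (R^2/H)\dd\Lambda$ and $\Lambda(\tau-)<\infty$, so \eqref{C}
forces $V(P)<\infty$. For a constant hazard and $G(t)=(1-t/\tau)^c$ with
$2\le c<3$, the variance $V(P)$ is finite and yet all of (a)--(f) fail.
\end{rem}

\section{Applications}\label{sec:app}

\subsection*{Bands for the Mean Residual Lifetime on the Observed Range}

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{[0,1]}|B|$, where $B$ is a
Brownian motion. Consider the band given by
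\begin{equation}\label{eq:band}
 |\wh g(t)-g(t)|\le \frac{c_\alpha\wh\sigma}{\wh S(t)}
 \qquad\text{for all }0\le t<\wh\tau .
\end{equation}
For complete data this is the band that \citet{hall79} justified under moment
conditions. It needs no choice of a right end point.

\begin{thm}\label{thm:band}
Assume \eqref{eq:standing}. The probability of \eqref{eq:band} has limit inferior
at least $1-\alpha$ for every $\alpha\in(0,1)$ if and only if \eqref{C} holds.
Under \eqref{C}, the probability tends to $1-\alpha$ if $S$ is continuous on
$[0,\tau)$. It does so for arbitrary $S$ if $c_\alpha\wh\sigma$ is replaced by
the conditional $(1-\alpha)$-quantile of $\sup_t|E_n^*(t)|$.
\end{thm}

\subsection*{The Gini Index and Lorenz Ordinates}

Let $\theta(P)=\mu^{-1}\int\phi(S)\dd t$. By \eqref{eq:GL}, the choice
$\phi(s)=s(1-s)$ gives the Gini index, and $\phi(s)=\min(s,1-p)$ with $0<p<1$
gives $1-L(p)$. We consider these two cases and assume that
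\begin{equation}\label{eq:ratio}
 S(\tau-)=0\quad\text{and, for $L(p)$, that $\{t:S(t)=1-p\}$ is a Lebesgue null
 set.}
\end{equation}
With $\phi'$ the right derivative, put
\[
 w=\frac{\phi'(S)-\theta}{\mu},\qquad
 \omega(t)=\frac1{R(t)}\int_t^\tau wS\dd u,\qquad
 \wh\sigma_\theta^2=\frac1n\int_{(0,\wh\tau)}\wh\omega^2\dd\wh V .
\]
Here $\wh\sigma_\theta$ is the usual delta-method standard error. Write
$P_n\to P$ if $P_n\ll P$, $\mu(P_n)\to\mu$, and the functions $H$ and $S$ of
$P_n$ converge uniformly to those of $P$.

\begin{lemma}\label{lem:ratio}
Assume \eqref{eq:standing} and \eqref{eq:ratio}. In the setting of
Lemma~\ref{lem:array}, suppose also that $P_n\to P$, $a_n\to0$ and
$n^{-1/2}=O(a_n)$. Put $\widetilde s_n^2=-\int\omega^2\dd v_n(\cdot\,;P_n)$, with
$\omega$ computed from $P$. Then
$\wh\sigma_\theta^2=\widetilde s_n^2+o_p(a_n^2)$. The L\'evy distance between
$\mathcal N(0,\widetilde s_n^2/a_n^2)$ and the law of
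$(\wh\theta-\theta(P_n))/a_n$ tends to zero. The same holds, in probability, for
the conditional law of $(\theta^*-\wh\theta)/a_n$.
\end{lemma}

\begin{thm}\label{thm:gini}
Assume \eqref{eq:standing} and \eqref{eq:ratio}. Then \eqref{C} is equivalent to
each of \textup{(b)}, \textup{(c)} and \textup{(d)} of Theorem~\ref{thm:main},
with $\theta$ in place of $\mu$ and $\wh\sigma_\theta$ in place of $\wh\sigma$.
\end{thm}

Neither a bounded support nor a density is needed.

\section{Discussion}\label{sec:disc}

For the functionals considered here, Greenwood's normal approximation and
Efron's bootstrap succeed for exactly the same laws. Within that class both
adapt to a rate that may be slower than $n^{-1/2}$.

The converses concern all confidence levels together. When \eqref{C} fails, the
level at which our proof detects undercoverage may be extreme, and we make no
claim about one prescribed level. Likewise, (d) concerns the whole bootstrap
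distribution of the unstudentized estimator. Theorem~\ref{thm:gini} treats
individual Lorenz ordinates and does not provide a band for the curve.

Our change of measure uses the fact that removing a tail lowers the mean. For
Kaplan--Meier integrals of non-monotone functions there is no such direction,
and their characterization is left open. So is its analogue in multistate
models.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\medskip
\noindent The standard facts (T1)--(T5) and a lemma on truncation are collected
in Appendix~\ref{sec:tools}.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:array}]
All population quantities refer to $P_n$. Choose $k_n\to\infty$ with $k_n=o(n)$
and $k_nb_n=o(a_n)$. Let $u_n=\inf\{t:nH(t)\le k_n\}$ and $I=[0,u_n)$. Then
\begin{equation}\label{eq:I}
 R(u_n)\le(1+k_n)b_n=o(a_n),\qquad \frac{R}{nH}\le2b_n\ \text{ on }I,
\end{equation}
and $\wh\tau\ge u_n$ with probability tending to one. By \eqref{eq:U}, the set
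$[u_n,\tau)$ contributes at most $R(u_n)^2=o(a_n^2)$ to $v_n$.

Let $Z$ be the martingale of (T2), which equals $\wh S/S$ on $[0,\wh\tau)$. By
(T1), (T2) and \eqref{eq:U}, $\langle Z\rangle(u_n-)=O_p(1/k_n)$. Lenglart's
inequality gives $\sup_I|Z-1|=o_p(1)$. Hence the predictable process
$J=\ind\{Z_-\le2,\ Y\ge nH_-/2\}$ equals one throughout $I$ with probability
tending to one.

(a) On $[0,\wh\tau)$ we have $E_n=\wh R-ZR$ and $\wh R\le R\sup Z$. So
$E_n=o_p(a_n)$ uniformly on $[u_n,\infty)$. For $t\in I$, integration by parts in
$\int_t^{u_n}\wh S\dd u=-\int_t^{u_n}Z\dd R$ gives
\[
 E_n(t)=W(u_n-)-W(t)+o_p(a_n),\qquad W(t)=\int_{(0,t]}JR\dd Z,
\]
uniformly in $t$. By (T1) and (T2), $\langle W\rangle=(1+o_p(1))V/n$ uniformly on
$I$.

At each atom of $\Lambda$, insert a time interval in which the individuals at
risk are examined one at a time, a device used by \citet{gill80}. This leaves
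$W$ and $\langle W\rangle$ unchanged at the original times. All jumps are now at
most $4R/(nH^\circ)\le8b_n$. By (T3) and the uniform continuity of Brownian
paths,
\[
 E_n(t)=B_n'(v_n(0))-B_n'(v_n(0)-v_n(t))+o_p(a_n)
\]
uniformly in $t$, for Brownian motions $B_n'$. Time reversal gives (a).

(b) Uniformly on $[0,\wh\tau)$ we have $\wh R=(1+o_p(1))R\ind_I+o_p(a_n)$. By
\eqref{eq:U}, the measure $\mathrm d\wh U/n$ has mass at most one there.
Minkowski's inequality and (T1) show that, uniformly in $t$,
\[
 v_n(t;\Pn)^{1/2}=(1+o_p(1))\,\Gamma_n(t)^{1/2}+o_p(a_n),\qquad
 \Gamma_n(t)=\int_{(t,u_n)}\frac{R^2\dd D}{n^2H_-H^\circ}.
\]
The variable $\Gamma_n(t)$ is a sum of independent terms in $[0,4b_n^2]$. Its
mean is $v_n(t)+o(a_n^2)$, so its variance is $o(a_n^4)$. The same holds for
$\Gamma_n(t-)$. Since $\Gamma_n$ is monotone, a finite grid gives
$\sup_t|\Gamma_n-v_n|=o_p(a_n^2)$. Finally, $\wh R\le R\sup Z$ and (T1) give
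$\wh b=O_p(b_n)$.

(c) By (b), the laws $\Pn$ satisfy the hypotheses of the lemma in probability.
Apply (a) to them along almost surely convergent subsequences, and use (b) to
exchange the time changes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
Put $\rho=R^2/(HV)$, which tends to zero at $\tau$. We have
$\liminf ns_n^2>0$. For fixed $t_0<\tau$, therefore,
$R/(1+nH)=O(1/n)=o(s_n)$ on $[0,t_0]$. If $t>t_0$ and $nH(t)\ge1$, then
$V(t)\le ns_n^2$, and hence $R(t)/(nH(t))\le s_n\rho(t)^{1/2}$.

It remains to bound $R(t_n)$, where $t_n=\inf\{t:nH(t)<1\}$, in case
$t_n<\tau$. By \eqref{eq:U}, $\Delta V(t_n)\le\rho(t_n)V(t_n)$. As $t_n\to\tau$,
eventually $V(t_n)\le2V(t_n-)\le2ns_n^2$. So
$R(t_n)^2\le2\rho(t_n)s_n^2=o(s_n^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
\emph{Step 1: where to cut.} Put $\zeta=R^2/H$. Both $\zeta$ and $R/H$ are upper
semicontinuous on $[0,\tau)$. Since \eqref{C} fails, there are $u_j\to\tau$ with
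$V(u_j)=O(\zeta(u_j))$. We claim that there are $t_0<\tau$ and $r_j\to\tau$ with
\[
 \zeta\le1.01\,\zeta(r_j)\ \text{ on }[t_0,r_j],\qquad V(r_j)=O(\zeta(r_j)).
\]
If $\zeta$ is unbounded, let $r_j$ maximize it on $[0,u_j]$. If $\zeta$ is
bounded, then $V$ is bounded and $\ell=\limsup_{t\uparrow\tau}\zeta(t)$ is
positive. In this case take $t_0$ large and $\zeta(r_j)\to\ell$.

Let $t_j$ maximize $R/H=\zeta/R$ on $[0,r_j]$. These maxima tend to infinity,
because $\zeta(r_j)$ stays away from zero and $R(r_j)\to0$. Thus $t_j\to\tau$,
and
\[
 y_j=H(t_j)\qquad\text{and}\qquad \lambda_j=1.2\,y_j/R(t_j)
\]
both tend to zero. As $R$ decreases, $\zeta(t_j)\ge\zeta(r_j)$. We now drop the
index $j$. From $\lambda^2\zeta(t)=1.44\,y$ we obtain
\begin{equation}\label{eq:rec}
 \frac{\lambda R}H\le1.2\ \text{ on }[0,t],\qquad
 \lambda^2\zeta\le1.46\,y\ \text{ on }[t_0,t],\qquad \lambda^2V(t)=O(y).
\end{equation}
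In particular $\lambda^2=O(y)$.

\emph{Step 2: removing the tail.} Let $\bar P=P(\,\cdot\mid X\le t)$, and mark
its quantities by bars. Integrals without limits are over $(0,\bar\tau)$. Put
\[
 k=\lambda\bar R/\bar H^\circ .
\]
By Lemma~\ref{lem:trunc}, $0\le k\le\lambda R/H^\circ\le1.2$ and
$\mathrm d\bar\Lambda-\mathrm d\Lambda=(y/H_-)\dd\bar\Lambda$. So (T5) gives
\begin{equation}\label{eq:cut}
 \lambda(\mu-\bar\mu)
 =\lambda R(\bar\tau)+\int k\,\frac{S_-}{\bar S_-}\,\frac y{H_-}\dd\bar N
 \ \ge\ 1.2\,y+\int k\,\frac y{H_-}\dd\bar N .
\end{equation}

\emph{Step 3: raising the hazard.} Define $Q$ from $\bar P$ by multiplying the
odds of death by $1+k$ on $(0,\bar\tau)$:
\begin{equation}\label{eq:Q}
 \mathrm d\Lambda_Q=\frac{(1+k)\dd\bar\Lambda}{1+k\Delta\bar\Lambda},
 \qquad H_Q=S_Q\bar G .
\end{equation}
Any remaining mass is placed at $\bar\tau$, with the same conditional law of
$\delta$ as under $\bar P$. Then $S_Q\le\bar S$ and $g_Q\le\bar g$. The censoring
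is unchanged, so
\begin{equation}\label{eq:hQ}
 \lambda R_Q/H_Q^\circ=\lambda g_Q/\bar G_-\le k,\qquad
 \lambda R_Q/H_Q\le\lambda\bar R/\bar H\le1.2 .
\end{equation}
Write $q=\Delta\Lambda_Q$ and
$\mathrm d\nu=H_Q^\circ\dd\Lambda_Q=H_{Q-}(1-q)\dd\Lambda_Q$. Inverting
\eqref{eq:Q} gives $\mathrm d\bar\Lambda=\mathrm d\Lambda_Q/\{1+k(1-q)\}$. We
obtain
\begin{align}
 \lambda\{\bar\mu-\mu(Q)\}
 &=\int kH_{Q-}(\mathrm d\Lambda_Q-\mathrm d\bar\Lambda)
 =\int\frac{k^2}{1+k(1-q)}\dd\nu, \label{eq:m}\\
 \lambda^2V(Q)&=\int(\lambda R_Q/H_Q^\circ)^2\dd\nu\le\int k^2\dd\nu,
 \label{eq:v}\\
 \KL(Q|\bar P)&=\int\Big[\int_0^k\frac{u\dd u}{(1+u)\{1+u(1-q)\}}\Big]\dd\nu .
 \label{eq:kl}
\end{align}
Here \eqref{eq:m} is (T5), and \eqref{eq:v} follows from \eqref{eq:hQ}. For
\eqref{eq:kl}, use the chain rule for $\KL$ along time. Censoring contributes
nothing. Per unit of mass at risk, the continuous part contributes
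$\{\log(1+k)-k/(1+k)\}\dd\Lambda_Q$. An atom contributes the Bernoulli divergence
$\log\{1+k(1-q)\}-(1-q)\log(1+k)$. Differentiating these expressions in $k$, with
$q$ fixed, gives \eqref{eq:kl}. Its inner integral is at most $k-\log(1+k)$.

\emph{Step 4: the balance.} The function $(1+k)\{k-\log(1+k)\}$ has third
derivative $(1+k)^{-2}\le1$, so it is at most $k^2/2+k^3/6$ for $k\ge0$. It
follows that
\[
 \frac{k^2}{1+k}-\frac{k^2}2-\{k-\log(1+k)\}\ \ge\ -\frac{2k^3}{3(1+k)} .
\]
Since $S_Q\le\bar S$ and $\Delta\bar\Lambda\ge\Delta\Lambda$, we also have
\begin{equation}\label{eq:nu}
 \mathrm d\nu\le(1+k)(1-\Delta\bar\Lambda)\dd\bar N
 \le(1+k)\frac{H^\circ}{H_-}\dd\bar N .
\end{equation}
On $[t_0,\bar\tau)$, \eqref{eq:rec} gives
$k^2H^\circ\le\lambda^2\zeta\le\frac32y$. On $[0,t_0]$ we have
$k^3=O(\lambda^3)=o(y)$. Therefore
\begin{align*}
 \lambda\{\bar\mu-\mu(Q)\}-\tfrac12\lambda^2V(Q)-\KL(Q|\bar P)
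 &\ge-\frac23\int k^3\frac{H^\circ}{H_-}\dd\bar N\\
 &\ge-\int k\,\frac y{H_-}\dd\bar N-o(y).
\end{align*}
The last integral is the one gained in \eqref{eq:cut}. Add the two inequalities
and use $\KL(Q|P)=\KL(Q|\bar P)-\log(1-y)$. The surplus is $0.2\,y-o(y)$, which
proves \eqref{eq:gain} after discarding finitely many $j$.

Finally, \eqref{eq:nu}, $k\le\lambda R/H^\circ$ and \eqref{eq:rec} give
\begin{equation}\label{eq:k2}
 \int k^2\dd\nu\le\frac{2.2\,\lambda^2V(t)}{1-y}=O(y).
\end{equation}
Together with \eqref{eq:hQ}, \eqref{eq:v} and \eqref{eq:kl}, this proves
\eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Drop the index $j$, and note that $ny=x+o(1)$. By \eqref{eq:size},
$b_n(Q)\le K/(n\lambda)=o(a)$ and $s_n(Q)^2\le V(Q)/n=O(a^2)$. So
Lemma~\ref{lem:array} applies, and $n\lambda\{\wh\mu-\mu(Q)\}=O_p(\sqrt x)$ under
$Q^n$. Now \eqref{eq:gain} gives
\[
 n\lambda(\mu-\wh\mu)-\tfrac12(n\lambda\widetilde\sigma)^2
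 \ \ge\ n\KL(Q|P)+x/6-o_p(x).
\]
Define $z>0$ by $z^2/2=n\KL(Q|P)+x/7$. As in the theory of self-normalized sums
\citep{shao97}, we use
$zn\lambda\widetilde\sigma\le z^2/2+(n\lambda\widetilde\sigma)^2/2$. It shows that
the event $F=\{\mu>\wh\mu+z\widetilde\sigma\}$ satisfies $Q^n(F)\to1$. Since
$n\KL(Q|P)=O(x)$, (T4) yields
\[
 -\log P^n(F)\le n\KL(Q|P)+o(x)\le z^2/2-x/8
\]
eventually. Then $P^n(F)-Ae^{-z^2/2}\ge e^{-z^2/2}\ge e^{-(K+1)x}$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies the other statements.} By Lemma~\ref{lem:scales},
Lemma~\ref{lem:array} applies with $P_n=P$ and $a_n=s_n$. This gives
$\wh\sigma/s_n\to1$ as well as (b), (d) and (e). Clearly (b) implies (c).

For $P_n$ as in (f) and $n\ge2$ we have $P_n^n\le4P^n$. Lemma~\ref{lem:trunc}
gives $b_n(P_n)\le2b_n(P)$, because
$1+n(H-H(t_n))\ge(1+nH)/2$ on $[0,t_n]$. Apply Lemma~\ref{lem:array} with
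$a_n=s_n+s_n(P_n)$. Under $P_n^n$ it gives
$\wh\sigma^2=s_n(P_n)^2+o_p(a_n^2)$, while $\wh\sigma/s_n\to1$ by domination.
Hence $s_n(P_n)/s_n\to1$, and (f) follows for $\wh\mu$.

\emph{(c) implies (a).} The probability in (c) is monotone in $z$, and its bound
is continuous and vanishes at infinity. So
\[
 \varepsilon_m=\sup_{n\ge m}\,\sup_{z\ge0}
 \big\{P^n(\mu>\wh\mu+z\wh\sigma)-Ae^{-z^2/2}\big\}_+\longrightarrow0 .
\]
Suppose that \eqref{C} fails. Choose $x_j\to\infty$ so slowly that
$\varepsilon_{\lceil1/y_j\rceil}<e^{-(K+1)x_j}$ eventually. By
Lemma~\ref{lem:array}(b), $\widetilde\sigma_j=\wh\sigma$ is admissible in
Lemma~\ref{lem:tail}. Then \eqref{eq:tail} is a contradiction.

\emph{(d) implies (a).} Let $d_n$ denote the supremum in (d), regarded as a
function of the sample. Suppose that \eqref{C} fails, and keep the notation of
the proof of Lemma~\ref{lem:tilt}. We first show that the limit laws of
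$\wh\mu-\mu$ must be normal.

Fix $x\in\mathbb N$ and put $n=\lceil x/y_j\rceil$. Let $\eta_j\to0$ so slowly
that $m=\eta_j/\lambda_j\to\infty$. Let $t'$ maximize the upper semicontinuous
function $R-mH$ on $[0,t_j]$. Its value at $t_j$ is eventually positive, so
$R(t')\ge mH(t')$. Hence $H(t')\to0$ and $t'\to\tau$, and \eqref{eq:rec} gives
\[
 H(t')\le\zeta(t')/m^2\le2y_j/\eta_j^2 .
\]
Thus $P'=P(\,\cdot\mid X\le t')$ satisfies $P'^n\le\exp(5x/\eta_j^2)P^n$
eventually. If $\eta_j\to0$ slowly enough, then $d_n\to0$ also in
$P'^n$-probability.

On $[0,t']$ we have $R-R(t')\le m\{H-H(t')\}$, and hence also
$R/H\le R(t')/H(t')$. Lemma~\ref{lem:trunc} and \eqref{eq:rec} now give
\[
 n\lambda_jb_n(P')\le\eta_j,\qquad
 \{n\lambda_js_n(P')\}^2\le2n\lambda_j^2V(t_j)=O(1).
\]
By Lemma~\ref{lem:array}(c), under $P'^n$ the bootstrap law of
$n\lambda_j(\mu^*-\wh\mu)$ is asymptotically centered normal with bounded
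variance. Since $d_n\to0$, the same is true of the $P^n$-law of
$n\lambda_j(\wh\mu-\mu)$. Passing to a diagonal subsequence in $j$, we may assume
that this law converges to some $\mathcal N(0,\gamma_x^2)$, $\gamma_x\ge0$, for
every $x\in\mathbb N$.

Put $\widetilde\sigma=(\gamma_x+1)/(n\lambda_j)$. For fixed $x$, the positive part
of the left side of \eqref{eq:tail} tends to zero. By (T4) and \eqref{eq:size},
$d_n\to0$ in $Q_j^n$-probability as well. So we can choose integers
$x_j\to\infty$ so slowly that, with $n=n_j$:
\begin{itemize}
\item[(i)] the left side of \eqref{eq:tail} is eventually less than
$e^{-(K+1)x_j}$;
\item[(ii)] the L\'evy distance between $\mathcal N(0,\gamma_{x_j}^2)$ and the
$P^n$-law of $n\lambda_j(\wh\mu-\mu)$ tends to zero;
\item[(iii)] $d_n\to0$ in $Q_j^n$-probability.
\end{itemize}
Under $Q_j^n$ the bootstrap law of $(\mu^*-\wh\mu)/a_j$ is asymptotically centered
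normal with the bounded variance $s_n(Q_j)^2/a_j^2$. By (ii) and (iii), this
variance equals $\gamma_{x_j}^2/x_j+o(1)$. Hence
$\widetilde\sigma^2\le V(Q_j)/n+o(a_j^2)$, and Lemma~\ref{lem:tail} contradicts
(i).

In the last two implications we may assume $H(\tau-)=0$, since \eqref{C} is
trivial otherwise.

\emph{(e) implies (a).} Let $H^{-1}(u)=\inf\{t:H(t)\le u\}$ and
$\tau_j=H^{-1}(2^{-j})$. Put
\[
 e_j=2^{j/2}\{R(\tau_j)-R(\tau_{j+1})\},\qquad
 f_j^2=\int_{(0,\tau_j)}\{R-R(\tau_j)\}^2\dd U .
\]
Minkowski's inequality and \eqref{eq:U} give $f_j\le f_{j+1}\le f_j+\sqrt2e_j$.

Take $n=2^j$ and write $X_i=H^{-1}(\xi_i)$ with uniform $\xi_i$. Consider the
event that one $\xi_i$ lies in $(2^{-j-2},2^{-j-1}]$ and all the others exceed
$2^{-j}$. Its probability tends to $1/(4e)$. On this event
$\tau_{j+1}\le\wh\tau\le\tau_{j+2}$, and all other observations are at most
$\tau_j$. If $e_j>0$, then on this event, by (T1) and (T2),
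\[
 \wh b\ge\frac{Z(\tau_j)e_j}{2\sqrt n},\qquad
 \wh\sigma^2\le O_p(1)\int_{(0,\tau_{j+2})}
 \frac{\{R-R(\tau_{j+2})\}^2}{n^2H_-H^\circ}\dd D=O_p\Big(\frac{f_{j+2}^2}n\Big).
\]
As $1/Z(\tau_j)=O_p(1)$ there, (e) forces $e_j=o(f_{j+2})$.

Let $m_j=\sup_{i\ge j}2^{j-i}e_i$, which is finite because $e_i\le\mu2^{i/2}$.
Given $\varepsilon>0$, for large $j$ and all $i\ge j$,
\[
 e_i\le\varepsilon\Big(f_j+\sqrt2\sum_{l=j}^{i+1}e_l\Big)
 \le\varepsilon f_j+6\varepsilon\,2^{i-j}m_j .
\]
So $m_j\le\varepsilon f_j+6\varepsilon m_j$. It follows that $e_j=o(f_j)$ and
$f_{j+1}/f_j\to1$. Consequently
\[
 2^{j/2}R(\tau_j)=\sum_{i\ge j}2^{(j-i)/2}e_i=o(f_j).
\]
On $[\tau_j,\tau_{j+1})$ we have $H>2^{-j-1}$, $R\le R(\tau_j)$ and $V\ge f_j^2$.
This proves \eqref{C}.

\emph{(f) implies (a).} Take $t_n=H^{-1}(1/n)$. Then $P_n^n\le4P^n$ and
$\mu-\mu(P_n)\ge R(t_n)$. Suppose that $R(t_n)\ge ca_n$ along a subsequence, with
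$c>0$. Comparing the probabilities of $\{\widetilde\mu_n\le\mu-za_n\}$ under the
two laws gives $\Phi(c-z)\le4\Phi(-z)$ for all $z$, where $\Phi$ is the standard
normal distribution function. This is false for large $z$. Thus $R(t_n)=o(s_n)$.

Given $t<\tau$, let $n$ be the largest integer with $nH(t)<1$. Then $t_n\le t$
and $ns_n^2\le V(t)$. Hence $R(t)^2/H(t)\le(n+1)R(t_n)^2=o(V(t))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Brownian motion satisfies $\Pr(\sup_{[0,1]}|B|>z)\le2e^{-z^2/2}$. So validity of
\eqref{eq:band} at all levels, used at $t=0$ only, gives
Theorem~\ref{thm:main}(c) and hence \eqref{C}.

Conversely, assume \eqref{C}. Let $F_n\subset[0,1]$ be the closure of the range
of $v_n(\cdot\,;P)/s_n^2$. It contains $1$, and it equals $[0,1]$ if $S$ is
continuous on $[0,\tau)$. Along subsequences, $F_n$ converges in the Hausdorff
metric to a compact set $F\ni1$. By Lemma~\ref{lem:array}, both $\sup|E_n|/s_n$
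and, conditionally, $\sup|E_n^*|/s_n$ then converge in law to $\sup_F|B|$. This
norm of a nonzero centered Gaussian vector has a continuous distribution, and it
is at most $\sup_{[0,1]}|B|$. Since $\wh\sigma/s_n\to1$, all claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Since $S(\tau-)=0$, both $w$ and $\omega$ tend to $c=(1-\theta)/\mu>0$ at $\tau$.
In particular $\omega$ extends continuously to $[0,\tau]$.

We begin with a stability property. Let $P_n\to P$ and $P_n'\to P$, with survival
curves $S_n$ and $S_n'$. By Scheff\'e's lemma these also converge in $L^1$. We
have
\begin{equation}\label{eq:dq}
 \theta(P_n)-\theta(P_n')=\int w_n(S_n-S_n')\dd t,\qquad
 w_n=\frac1{\mu(P_n')}\Big\{\frac{\phi(S_n)-\phi(S_n')}{S_n-S_n'}-\theta(P_n)\Big\},
\end{equation}
where the quotient means $\phi'(S_n)$ if $S_n=S_n'$. By \eqref{eq:ratio},
$w_n\to w$ boundedly and almost everywhere. Beyond a large fixed $t_1<\tau$,
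$w_n$ is eventually uniformly close to $c$. Treating $t\le t_1$ and $t>t_1$
separately, we get
\begin{equation}\label{eq:stab}
 \sup_{t<\tau(P_n)}\Big|\frac1{R_{P_n}(t)}\int_t^\infty w_nS_n\dd u-\omega(t)\Big|
 \longrightarrow0 ,
\end{equation}
and likewise with $S_n'$ and $P_n'$ in place of $S_n$ and $P_n$.

Now use the notation of the proof of Lemma~\ref{lem:array}; only $\tau$ and
$\omega$ refer to $P$. For fixed $t_0<\tau$, (T2) gives
$\sup_{[0,t_0]}|\wh S-S|=O_p(n^{-1/2})$. Also $\wh\mu-\mu(P_n)=O_p(a_n)$. By
monotonicity, $\Pn\to P$ in probability. So \eqref{eq:stab} shows that
$\wh\omega-\omega\to0$ uniformly on $[0,\wh\tau)$. Approximate $\omega^2$ by step
functions and use Lemma~\ref{lem:array}(b). This proves the claim about
$\wh\sigma_\theta^2$.

Next,
\[
 \wh\mu\{\wh\theta-\theta(P_n)\}
 =\mu(P_n)\int w_{P_n}(\wh S-S)\dd t+\int r_n\dd t,
\]
where $r_n=\phi(\wh S)-\phi(S)-\phi'(S)(\wh S-S)$. The set $[u_n,\infty)$
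contributes $O_p(R(u_n))=o_p(a_n)$ to both integrals. By \eqref{eq:ratio} and
bounded convergence, $\int_0^{t_0}|r_n|\dd t=o_p(n^{-1/2})$. If $t_0$ is large,
then $|r_n|\le S^2(Z-1)^2$ on $[t_0,u_n)$ with probability tending to one. The
second moment of $\int_{(0,t]}J\dd Z$ is at most $8U(t)/n$, and by \eqref{eq:I},
\[
 \frac1n\int_IS^2U\dd t\le\frac1n\int_ISR\dd U
 \le2b_n\int_IS_-\dd\Lambda\le2b_n .
\]
Thus $\int r_n\dd t=o_p(a_n)$.

By Fubini's theorem, the remaining linear term is
\[
 \int_Iw_{P_n}S(Z-1)\dd t=\int_I\omega_{P_n}R\dd Z+o_p(a_n).
\]
As in Lemma~\ref{lem:array}(a), the integral on the right is a martingale with
jumps $O(b_n)$ after localization. By \eqref{eq:stab}, its predictable variation
is $\widetilde s_n^2+o_p(a_n^2)$. The normal approximation follows from (T3). For
the bootstrap, apply this result to $\Pn$ along almost surely convergent
subsequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gini}]
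Assume \eqref{C}. For each $t<\tau$, \eqref{eq:U} gives
$s_n^2\le V(t)/n+R(t)^2$, so $s_n\to0$. The function $\omega$ is bounded and
tends to $c>0$. Since $S(\tau-)=0$, the measure $\mathrm dV$ charges every
interval $(t,\tau)$. So $\widetilde s_n$ and $s_n$ have the same order.
Lemma~\ref{lem:ratio} with $P_n=P$ and $a_n=s_n$ gives (b), (c) and (d).

Now let \eqref{C} fail. Divide $\theta$ by the constant $c$, so that
$\omega(\tau-)=1$. We adapt Lemma~\ref{lem:tilt}. Keep its Step~1, and enlarge
$t_0$ so that $\omega\ge1/2$ and $\omega^2\le1.02$ on $[t_0,\tau)$. Put
$\kappa=\lambda\bar R/\bar H^\circ$, and define $Q$ by \eqref{eq:Q} with
$k=\omega\kappa$.

On $[0,t_0]$ we have $k=O(\lambda)$, possibly negative. Afterwards $0\le k\le2$
and $k^2H^\circ\le1.49\,y$. Therefore $S_Q\le(1+o(1))\bar S$ and
$g_Q\le(1+o(1))\bar g$ uniformly. So \eqref{eq:hQ} holds with $\kappa$ for $k$ up
to a factor $1+o(1)$, and \eqref{eq:nu} holds up to such a factor too. As in
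\eqref{eq:k2}, $\int\kappa^2\dd\nu=O(y)$, and \eqref{eq:size} remains true. Since
$k\to0$ locally uniformly, $\bar P\to P$ and $Q\to P$.

By \eqref{eq:dq}, \eqref{eq:stab} and (T5), the relations \eqref{eq:cut},
\eqref{eq:m} and \eqref{eq:v} become
\begin{align*}
 \lambda\{\theta-\theta(\bar P)\}&\ge1.2\,y
   +(1-o(1))\int_{(t_0,\bar\tau)}k\,\frac y{H_-}\dd\bar N-o(y),\\
 \lambda\{\theta(\bar P)-\theta(Q)\}&=\int\frac{k^2}{1+k(1-q)}\dd\nu+o(y),\\
 \lambda^2\int\omega^2\dd V_Q&\le\int k^2\dd\nu+o(y).
\end{align*}
Formula \eqref{eq:kl} is unchanged. In Step~4, the quadratic terms cancel on
$[0,t_0]$ and leave $O(\lambda^3)=o(y)$. On $(t_0,\bar\tau)$ the loss is at most
$\frac23\cdot1.49+o(1)$ times the integral in the first line above, and this
factor is less than one. Thus \eqref{eq:gain} holds with $\theta$ for $\mu$ and
$\int\omega^2\dd V_Q$ for $V(Q)$.

The proofs of Lemma~\ref{lem:tail} and of the implications from (c) and (d) to
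(a) now apply with the same substitutions, using Lemma~\ref{lem:ratio} in place
of Lemma~\ref{lem:array}. Its additional hypotheses hold. Indeed, $Q_j\to P$ and
$P'\to P$. The scales $a$ used there are $O(R(t_j))$ and hence tend to zero. In
each case $na^2$ has the order $y_j/\lambda_j^2$, which is bounded away from
zero.
\end{proof}

\section{Auxiliary Results}\label{sec:tools}

The following facts hold for arbitrary laws, also when these depend on $n$.

\smallskip\noindent\textbf{(T1)} The ratios $\wh H/H$, $\wh H_-/H_-$ and
$\wh H^\circ/H^\circ$ and their reciprocals are $O_p(1)$ uniformly on
$[0,\wh\tau)$. They tend to one in probability, uniformly on $\{nH\ge k_n\}$, if
$k_n\to\infty$. To see this, order the observations by time, with deaths first at
ties. A quantile transformation reduces the claims to those for the uniform
empirical distribution function in \citet{wellner78}.

\smallskip\noindent\textbf{(T2)} Let $Z$ be the ratio of the product-limit
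estimator to $S$, stopped at $\wh\tau$. It is a nonnegative martingale on
$[0,\tau)$ with $Z(0)=1$. While $Y>0$,
\[
 \mathrm dZ=-\frac{Z_-(\mathrm dD-Y\dd\Lambda)}{(1-\Delta\Lambda)Y},\qquad
 \mathrm d\langle Z\rangle=Z_-^2\,\frac{H_-}Y\dd U ;
\]
see \citet{gill80} or \citet[Section IV.3]{abgk93}. Hence $\sup Z=O_p(1)$, as in
\citet{gill83} and, with ties, \citet{dobler16}. The same bound holds for
$\wh G/G$ on $[0,\wh\tau)$. There $1/Z=(\wh G/G)(H/\wh H)$, so $1/Z$ is uniformly
$O_p(1)$ as well.

\smallskip\noindent\textbf{(T3)} Let $W_n$ be martingales that start at zero and
whose jumps are bounded by constants tending to zero. Suppose that
$\langle W_n\rangle(\infty)=O_p(1)$. Then, on an extended space, there are
Brownian motions $B_n$ with $\sup|W_n-B_n(\langle W_n\rangle)|=o_p(1)$. This is
the theorem of \citet{rebolledo80} after the time change by
$\langle W_n\rangle$.

\smallskip\noindent\textbf{(T4)} For every event $F$, the data processing
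inequality gives
\[
 Q^n(F)\log\frac1{P^n(F)}\le n\KL(Q|P)+\log2 .
\]

\smallskip\noindent\textbf{(T5)} Let $S_1,S_2$ be positive survival curves on a
bounded interval $[0,u)$ with hazards $\Lambda_1,\Lambda_2$. Suppose that
$\mathrm d\Lambda_2-\mathrm d\Lambda_1$ has constant sign near $u$, and let $f$
be bounded. Duhamel's equation \citep[Section II.6]{abgk93} and Fubini's theorem
give
\[
 \int_0^uf(S_1-S_2)\dd t=\int_{(0,u)}\Big(\int_s^ufS_2\dd t\Big)
 \frac{S_1(s-)}{S_2(s)}\,(\mathrm d\Lambda_2-\mathrm d\Lambda_1)(s).
\]

\begin{lemma}\label{lem:trunc}
Let $\mu<\infty$, $t<\tau$, $y=H(t)<1$ and $\bar P=P(\,\cdot\mid X\le t)$. Then
$\bar\tau\le t$, and on $[0,\bar\tau)$
\[
 \bar H=\frac{H-y}{1-y},\qquad \bar N=\frac N{1-y},\qquad
 \mathrm d\bar\Lambda=\frac{\mathrm dN}{H_--y},\qquad
 \bar S\le S,\qquad \bar R\le R-R(t).
\]
If $R/H\le R(t)/y$ on $[0,t]$, then also
\[
 \bar R/\bar H\le R/H,\qquad \bar R/\bar H^\circ\le R/H^\circ,\qquad
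 V(\bar P)\le V(t)/(1-y).
\]
\end{lemma}

\begin{proof}
The first display follows from the definitions, since
$\mathrm d\bar\Lambda\ge\mathrm d\Lambda$. For $h\in\{H,H^\circ\}$, the inequality
$\{R-R(t)\}/(h-y)\le R/h$ is equivalent to $R/h\le R(t)/y$. This gives the two
ratio bounds. Finally,
\[
 V(\bar P)=\int\Big(\frac{\bar R}{\bar H^\circ}\Big)^2(1-\Delta\bar\Lambda)\dd\bar N
 \le\int_{(0,t]}\Big(\frac R{H^\circ}\Big)^2\frac{H^\circ}{H_-}\,
 \frac{\mathrm dN}{1-y}=\frac{V(t)}{1-y}.\qedhere
\]
\end{proof}

\noindent\emph{Correction to the reference list.} The arXiv identifier of
\citet{hall79} is 1707.02484, not the one printed in that entry.

\end{document}
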